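# The Optimal Cost of Two-Stage Decentralized LQG Control is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the optimal performance of a decentralized control system can be computed. Yin recently showed that decentralized decision-making for finite-state systems is undecidable under the exclusive-or (XOR) fusion rule. That result concerns exact decisions along runs of unbounded length. We show that undecidability already occurs in the linear-quadratic-Gaussian (LQG) model with two stages, and that it survives approximation. For every fixed $\varepsilon\in(0,1/2)$, no algorithm can distinguish instances with optimal cost below $\varepsilon$ from instances with optimal cost above $1-\varepsilon$, where applying no control costs $1$. Here control laws are arbitrary measurable functions, the number of agents and the signal dimensions are part of the input, and different agents may share measurement noise. Although the control system is classical, the proof is a reduction from the value of entangled games, which is uncomputable by the theorem $\mathrm{MIP}^*=\mathrm{RE}$. Small additive inputs act as XOR gates on the low-order digits of a Gaussian state and thereby reproduce noncommuting measurements. For the same model, we further show that no algorithmic lower bound is always within a constant factor of the optimum, and that near-optimality of affine control is undecidable.

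## I. Introduction

### A. Background

In decentralized decision-making, several agents pursue one objective while each acts on its own measurements. A basic question is whether an algorithm can determine, from a model of the system, how well the agents can do.

Yin [1] recently gave a negative answer for discrete-event systems. Two agents observe a finite automaton, each sends one bit, and a fusion center takes the XOR of the bits. By a reduction from the Thue word problem, it is undecidable whether the agents can recognize a given regular specification. Yin attributes the obstruction to the decentralized information structure.

The reduction in [1] also uses three other features. Runs are arbitrarily long, no error is tolerated, and the fusion rule has no evident meaning in control. It is therefore natural to ask whether decentralized information causes undecidability when the horizon is short, errors are allowed, and actions combine by ordinary addition.

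The standard model with these properties is finite-horizon decentralized LQG control. Its dynamics are linear, its random variables are Gaussian, and its cost is a convex quadratic. Its centralized version is solved by Riccati equations, so any obstruction must come from the information structure.

### B. Existing Results and Open Challenges

Linear strategies are optimal for LQG problems with one stage [2] or with partially nested information [3]. Witsenhausen [4] showed that this fails with two stages, because an agent can use its action to signal. The advantage of nonlinear strategies can be arbitrarily large [5].

Much subsequent work has therefore aimed at approximation. For Witsenhausen's example, quantizers and information-theoretic lower bounds determine the optimal cost within a constant factor [6]. Recent preprints report very tight numerical bounds and algorithms that reach any prescribed accuracy; see [7] and the references in [8]. For broader classes of teams satisfying regularity conditions on the measurements, optimal strategies exist [9] and finite models are asymptotically optimal [10].

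On the negative side, a discrete version of Witsenhausen's problem is NP-complete [11], and finite-horizon decentralized control of finite Markov processes is NEXP-complete [12]. Both can be solved by enumeration. The undecidability results for discrete-event systems [1], [13] and for partially observed Markov processes [14] use an unbounded horizon. The related results for automatic structures [15] and network coding [16] concern exact solutions. None of them settles the following question.

> *Is there an algorithm that, given a finite-horizon decentralized LQG problem, computes its optimal cost to a prescribed accuracy, or at least within some constant factor?*

### C. Main Result

We show that there is no such algorithm, even for two stages. No algorithm can tell whether the agents can remove more than 99% of the uncontrolled cost or less than 1% of it. The result allows the number of agents and the dimensions to grow with the instance, and it uses measurements whose noise is shared between agents. By [2], the number of stages cannot be reduced.

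We keep the three-part design of the reduction in [1]: one part identifies two local descriptions, one imposes relations, and one asks for a nontrivial solution. Since approximation calls for a source problem with a gap, we replace the word problem by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [17].

The main step is a correspondence between classical control laws and measurement operators. An agent that adds its input to a coordinate it cannot see always preserves volume, so its control law defines a unitary operator. Conversely, such agents can approximately implement any finite family of orthogonal involutions, in any dimension, with arbitrarily small inputs.

Several ingredients come from earlier work. Signaling through the digits of a real state appears in [5], [6], and the volume-preserving update is that of a Feistel network [18]. The passage from games to packings of projections follows [19], [20]. Our handling of synchronized operators uses the standard argument of [21].

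### D. Organization

Section II formulates the problem and states the main theorem. Section III recalls the undecidable problem for games and amplifies its gap. Section IV constructs the control problem, and Section V proves that the construction is correct. Section VI derives further consequences, and Section VII concludes.

## II. Decentralized LQG Problem

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a Hilbert space norm. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

Let $\mathbf x$ be a standard Gaussian vector collecting the initial state and all noises. There are finitely many agents, each of which acts in stage 1 or in stage 2. Let $u^{(1)}$ be the vector of first-stage actions and $u$ the vector of all actions. Agent $i$ observes

$$
y_i=\begin{cases}H_i\mathbf x & \text{if it acts in stage 1},\\ H_i\mathbf x+G_iu^{(1)} & \text{if it acts in stage 2},\end{cases}
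$$

and applies $u_i=\gamma_i(y_i)$, where $\gamma_i$ is a Borel function. The cost of the strategy $\gamma=(\gamma_i)_i$ is

$$
J(\gamma)=\mathbb E\big[(\mathbf x,u)^\top Q\,(\mathbf x,u)+u^\top Ru\big],\qquad Q\succeq0,\quad R\succ0 .
$$

This is a linear system with successive states $\mathbf x$, $(\mathbf x,u^{(1)})$ and $(\mathbf x,u)$.

An *instance* consists of the stage assignment and the matrices $H_i,G_i,Q,R$, all with rational entries. Its optimal cost is $J^*=\inf_\gamma J(\gamma)$. The instance is *normalized* if the zero strategy has cost $1$, in which case $0\le J^*\le1$.

**Problem 1 (Gap Problem for Two-Stage Decentralized LQG Control).** Fix $\varepsilon\in(0,1/2)$. Given a normalized instance for which either $J^*<\varepsilon$ or $J^*>1-\varepsilon$, decide which case holds.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, Problem 1 is undecidable. The number of agents and all dimensions are part of the input, and no independence between the measurement noises of different agents is assumed.*

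**Remark 1 (Comparison with existing undecidability results).** It can be undecidable whether a number equals a threshold even though the number is computable to any accuracy. Theorem 1 excludes approximate computation as well. It does so with a fixed horizon and a cost that is strictly convex in the actions.

**Remark 2 (Comparison with existing approximation results).** In our instances, several agents measure the same coordinates of $\mathbf x$ exactly, so the matrix obtained by stacking the $H_i$ does not have full row rank. We make no claim for a fixed number of agents, or for independent sensor noise of a given positive variance. In particular, there is no conflict with [6]–[10]. Section VI-C treats independent noise whose variance may be chosen small.

## III. Value Problem for Entangled Games

A *game* consists of finite question sets $S_1,S_2$, a finite answer set $\mathcal A$, a rational distribution $\mu$ on $S_1\times S_2$, and a predicate $\mathrm{win}(s,t,a,b)\in\{0,1\}$. We tag the questions so that $S_1$ and $S_2$ are disjoint, discard questions of probability zero, and put $S=S_1\cup S_2$.

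The *entangled value* $\mathrm{val}^*$ is the least number such that

$$
\sum_{s,t,a,b}\mu(s,t)\,\mathrm{win}(s,t,a,b)\,A^s_a\otimes B^t_b\ \preceq\ \mathrm{val}^*\cdot I \tag{1}
$$

for all positive operators $A^s_a,B^t_b$ on any two Hilbert spaces with $\sum_aA^s_a\preceq I$ and $\sum_bB^t_b\preceq I$. By compression to finite dimension and Naimark dilation, this agrees with the usual definition through finite-dimensional projective measurements.

**Theorem 2 (Ji, Natarajan, Vidick, Wright and Yuen [17, Secs. 1.2 and 12]).** *From a Turing machine $\mathcal M$ one can compute a game with the following properties.*

1. *If $\mathcal M$ halts, there are orthogonal projections $\Pi^s_a$, for $s\in S$ and $a\in\mathcal A$, on a nonzero finite-dimensional real space such that $\sum_a\Pi^s_a=I$, and $\Pi^s_a\Pi^t_b=0$ whenever $\mu(s,t)>0$ and $\mathrm{win}(s,t,a,b)=0$.*
2. *If $\mathcal M$ does not halt, then $\mathrm{val}^*\le1/2$.*

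In [17], the first property is stated as the existence of a perfect finite-dimensional projective strategy that gives equal answers to equal (untagged) questions. Its state $\phi$ thus satisfies $(A^s_a\otimes I)\phi=(I\otimes B^s_a)\phi$. Hence the support of the first player's reduced state is invariant under every $A^s_a$, and $A^s_aA^t_b$ vanishes on it for losing answers. Restricting to this support and viewing it as a real space gives the form above.

We now enlarge the gap by a lexicographic product. Call an element of $S\times\mathcal A$ a *letter*. An ordered pair of letters $((s,a),(t,b))$ is *incompatible* if either

- $s=t$ and $a\ne b$, or
- $(s,t)\in S_1\times S_2$, $\mu(s,t)>0$ and $\mathrm{win}(s,t,a,b)=0$.

For $r\ge1$, let $V=(S\times\mathcal A)^r$. A pair $(v,w)$ of distinct words in $V$ is a *conflict* if their letters at the first position where they differ are incompatible.

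For $q\in S^r$, let $V_q$ be the set of words with question sequence $q$. Let $\nu(s)$ be half the marginal probability of $s$ under $\mu$, and put $\nu(q)=\prod_i\nu(q_i)$. These are probability distributions on $S$ and $S^r$.

**Lemma 1.** *Consider the game of Theorem 2.*

*(a) If $\mathcal M$ halts, there are orthogonal projections $p_v$, $v\in V$, on some $\mathbb R^n$ such that $\sum_{v\in V_q}p_v=I$ for every $q$, and $p_vp_w=0$ for every conflict $(v,w)$.*

*(b) Suppose $\mathcal M$ does not halt. For each $k$, let $e_v$ and $e'_v$, $v\in V$, be positive contractions on two Hilbert spaces, and let $\Psi$ be a vector in their tensor product, all depending on $k$. Assume that $\|\Psi\|$ is bounded and that, as $k\to\infty$,*

$$
\|(e_v\otimes I-I\otimes e'_v)\Psi\|\to0\quad\text{for all }v, \tag{2}
$$

$$
\langle\Psi,(e_v\otimes e'_w)\Psi\rangle\to0\quad\text{for all conflicts }(v,w). \tag{3}
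$$

*Then*

$$
\sum_q\nu(q)\sum_{v\in V_q}\langle\Psi,(e_v\otimes I)\Psi\rangle\le(3/4)^r\|\Psi\|^2+o(1). \tag{4}
$$

*Proof.* For (a), assign to the word $(s_1,a_1)\cdots(s_r,a_r)$ the projection $\Pi^{s_1}_{a_1}\otimes\cdots\otimes\Pi^{s_r}_{a_r}$.

For (b), it suffices to prove the inequality in the limit along an arbitrary free ultrafilter. In the Hilbert space ultraproduct, the sequences $e_v\otimes I$, $I\otimes e'_v$ and $\Psi$ give positive contractions $E_v,E'_v$ and a vector $\Omega$. Every $E_v$ commutes with every $E'_w$. By (2), $E_v\Omega=E'_v\Omega$. By (3) and positivity, $E_vE'_w\Omega=0$ for conflicts.

It follows that $E_{v_1}\cdots E_{v_j}\Omega=E'_{v_j}\cdots E'_{v_1}\Omega$. The two families therefore generate the same closed subspace from $\Omega$, and we restrict all operators to it. For a conflict $(v,w)$, the operator $E_vE_w$ annihilates $\Omega$ and commutes with the primed family. Hence $E_vE_w=0$ on this subspace. Similarly, $E'_wE'_v=0$.

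For a word $c$ of length at most $r$, let $E_c$ be the sum of $E_v$ over all $v$ with prefix $c$. Let $P_c$ be the projection onto the closure of the range of $E_c$. Define $E'_c$, $P'_c$, $e_c$ and $e'_c$ likewise. Since $E_c^j\Omega=(E'_c)^j\Omega$ for all $j$, we may put

$$
\Omega_c:=P_c\Omega=P'_c\Omega .
$$

Fix $c$ of length less than $r$, and write $c|sa$ for $c$ followed by the letter $(s,a)$. Then $P_{c|sa}\preceq P_c$, and $P_{c|sa}P_{c|tb}=0$ for incompatible letters. The same holds with primes.

For $\tau>0$ and each $k$, apply (1) to

$$
A^s_a=\Big(\tau I+\sum_{a'}e_{c|sa'}\Big)^{-1/2}e_{c|sa}\Big(\tau I+\sum_{a'}e_{c|sa'}\Big)^{-1/2}
$$

and to the operators $B^t_b$ formed in the same way from $e'$. The inequality passes to the ultraproduct and to our subspace, since both operations respect continuous functional calculus. There, by orthogonality, $A^s_a$ becomes $E_{c|sa}(\tau I+E_{c|sa})^{-1}$, which tends strongly to $P_{c|sa}$ as $\tau\to0$. Thus

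$$
\sum_{s,t,a,b}\mu(s,t)\,\mathrm{win}(s,t,a,b)\,\langle\Omega_c,P_{c|sa}P'_{c|tb}\Omega_c\rangle\le\tfrac12\|\Omega_c\|^2 .
$$

For losing answers with $\mu(s,t)>0$, we have $P_{c|sa}P'_{c|tb}\Omega_c=P_{c|sa}P_{c|tb}\Omega=0$. The factor $\mathrm{win}$ can therefore be dropped. The commuting projections $P=\sum_aP_{c|sa}$ and $P'=\sum_bP'_{c|tb}$ satisfy $PP'\succeq P+P'-I$. This gives

$$
\sum_{s\in S}\nu(s)\sum_a\|\Omega_{c|sa}\|^2\le\tfrac34\|\Omega_c\|^2 .
$$

Iterating over the $r$ positions and using $E_v\preceq P_v$ proves (4). ∎

## IV. Construction of the Decentralized LQG Problem

Fix $\varepsilon\in(0,1/2)$ and an integer $C>22/\varepsilon$. Put

$$
d=C^3,\qquad\eta=C^{-3},\qquad\lambda=C^{-4},
$$

and choose an even $r$ such that

$$
(3/4)^r\le\eta\lambda. \tag{5}
$$

Given a machine $\mathcal M$, form $V$ and its conflicts as in Section III. For each integer $k\ge1$ we construct an instance $\mathcal P(\mathcal M,k)$. The parameter $k$ enters only as a weight in the cost.

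### A. Random Variables and Observations

Let $V_0=V\cup\{0\}$. The vector $\mathbf x$ consists of four independent standard Gaussian vectors

$$
X,Y\in\mathbb R^{V_0},\qquad(\alpha_v)_{v\in V}\in\mathbb R^V,\qquad W\in\mathbb R^d .
$$

Let $m=|\mathcal A|^{r/2}$, so that $|V_q|=m^2$. For $v\in V_q$, define

$$
\theta_q=\frac1m\sum_{w\in V_q}\alpha_w,\qquad\kappa_v=m\alpha_v-\theta_q .
$$

Each *target* $\theta_q$ is standard Gaussian and independent of $\kappa_v$.

Write $X_{-v}$ for $X$ without coordinate $v$, and $\mathbf 1_v$ for the corresponding unit vector. The agents are as follows.

| Stage | Agent | Observation | Action |
|---|---|---|---|
| 1 | left mixer $v\in V$ | $X_{-v},\ \alpha_v$ | $u_v\in\mathbb R$ |
| 1 | right mixer $v\in V$ | $Y_{-v},\ \alpha_v$ | $u'_v\in\mathbb R$ |
| 1 | transmitter | $X,\ Y$ | $\psi\in\mathbb R^d$ |
| 2 | checker $(v,w)\in V_0^2$ | $X^v,\ Y^w$ | $z_{vw}\in\mathbb R^d$ |
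| 2 | estimator $v\in V$ | $X^v,\ Y,\ \kappa_v,\ \psi+W$ | $g_v\in\mathbb R$ |

Each mixer acts on its own copy of $X$ or $Y$:

$$
X^v=X+u_v\mathbf 1_v,\qquad Y^v=Y+u'_v\mathbf 1_v,\qquad X^0=X,\qquad Y^0=Y .
$$

### B. Cost Construction

The cost is $J=J_{\rm est}+J_{\rm pow}+kJ_{\rm test}$, with three parts.

**1) Estimation cost.** The estimators' actions are added in order to track the targets:

$$
J_{\rm est}=\sum_q\nu(q)\,\mathbb E\Big[\Big(\theta_q-\sum_{v\in V_q}g_v\Big)^2+\eta\sum_{v\in V_q}g_v^2\Big].
$$

**2) Power cost.** The transmitter and the checkers pay

$$
J_{\rm pow}=\lambda\,\mathbb E\Big[|\psi|^2+|V_0|^{-2}\sum_{v,w\in V_0}|z_{vw}|^2\Big].
$$

**3) Test cost.** The last part penalizes the mixers' inputs, an *identity test* for each word, and a *conflict test* for each conflict:

$$
J_{\rm test}=\sum_{v\in V}\mathbb E\big[u_v^2+(u'_v)^2+|\psi-z_{vv}|^2\big]+\sum_{(v,w)\text{ conflict}}\mathbb E\,|\psi-z_{v0}-z_{0w}+z_{vw}|^2 .
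$$

All data are rational, every action has a positive weight of its own, and the zero strategy costs $1$. Thus $\mathcal P(\mathcal M,k)$ is a normalized instance, computable from $\mathcal M$ and $k$.

### C. Intuition of the Construction

When $k$ is large, the mixers' inputs are tiny, and $X^v$ alone says almost nothing about $\alpha_v$. A tiny input can nevertheless change a rapidly oscillating function $\psi(X,Y)$ by a large amount. Estimator $v$ can then learn about $\alpha_v$ by comparing the transmitted signal with its own copy of the state. What it learns is limited by the energy in the part of $\psi$ that is sensitive to mixer $v$.

As a function of two independent variables, $\psi$ is a vector in a tensor product. It plays the role of the entangled state, and the left and right mixers act on the two factors. The identity tests force the two sides to agree, like the identity branch in [1]. The conflict tests impose the relations, by forcing conflicting mixers to affect orthogonal parts of $\psi$. The estimation cost rewards a nontrivial solution, as the marked branch does in [1].

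If $\mathcal M$ halts, every target can use all the energy of $\psi$. Otherwise, an average target can use only about a fraction $(3/4)^r$ of it at best, and transmission is not worth its price.

## V. Detailed Proof of Undecidability

**Theorem 3 (Correctness of the Reduction).** *Let $J^*_k$ be the optimal cost of $\mathcal P(\mathcal M,k)$. If $\mathcal M$ does not halt, then $J^*_k\to1$ as $k\to\infty$. If $\mathcal M$ halts, then $J^*_k<\varepsilon$ for every $k$.*

Theorem 1 follows. Given an algorithm for Problem 1, run it in parallel on $\mathcal P(\mathcal M,1),\mathcal P(\mathcal M,2),\dots$ Some run answers "$J^*>1-\varepsilon$" if and only if $\mathcal M$ does not halt. The non-halting machines would then be recursively enumerable, which is false.

We prove the two parts of Theorem 3 in turn.

### (1) Necessity: If $\mathcal M$ does not halt, then $J_k^*\to1$

For each $k$, choose a strategy with $J\le\min\{1,J^*_k+1/k\}$. Then

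$$
\mathbb E|\psi|^2\le1/\lambda,\qquad J_{\rm test}\le1/k. \tag{6}
$$

We use the same symbol for an action and its control law. All limits are taken as $k\to\infty$, with the other parameters fixed.

**Step 1: Truncation.** We have $\int_0^\infty2L\,\mathbb P(|\psi|>L)\,dL\le1/\lambda$. Hence, for large $k$, some $L=L_k\in[\sqrt{\ln k},\ln k]$ satisfies

$$
L^2\,\mathbb P(|\psi|>L)\le\frac1{\lambda\ln\ln k}\to0. \tag{7}
$$

A bar denotes the nearest-point projection onto the ball of radius $L$ in $\mathbb R^d$. This projection is 1-Lipschitz.

**Step 2: From control laws to operators.** For $v\in V$ and $\alpha\in\mathbb R$, let

$$
T_{v,\alpha}(x)=x+u_v(x_{-v},\alpha)\mathbf 1_v .
$$

The shift does not depend on $x_v$, so this map is a Borel bijection that preserves Lebesgue measure. Therefore $U_{v,\alpha}h=h\circ T_{v,\alpha}^{-1}$ is a unitary operator on $L^2(\mathbb R^{V_0})$. Averaging over a standard Gaussian $\alpha$, put

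$$
M_v=\mathbb E\,U_{v,\alpha},\qquad e_v=I-M_v^*M_v .
$$

Then $e_v$ is a positive contraction. Define $T'_{v,\alpha}$, $U'_{v,\alpha}$, $M'_v$ and $e'_v$ from the right mixers in the same way.

Let $\chi(x,y)$ be the square root of the density of $(X,Y)$, and put

$$
\Psi=\bar\psi\chi\ \in\ L^2(\mathbb R^{V_0};\mathbb C^d)\otimes L^2(\mathbb R^{V_0}).
$$

Operators act componentwise on $\mathbb C^d$-valued functions. Note that $\|\Psi\|^2\le\mathbb E|\psi|^2\le1/\lambda$. For possibly random vectors in this space, write $\Phi_1\approx\Phi_2$ if $\mathbb E\|\Phi_1-\Phi_2\|^2\to0$.

Let $\alpha,\beta$ be standard Gaussians independent of $(X,Y)$, either equal or independent of each other. Let $\mathcal T$ be $T_{v,\alpha}\times\mathrm{id}$ or $T_{v,\alpha}\times T'_{w,\beta}$, and let $\mathcal U$ be the associated unitary.

The square roots of the $N(t,1)$ and $N(0,1)$ densities are at squared $L^2$ distance $2(1-e^{-t^2/8})\le t^2/4$. Together with (6), this gives $\mathbb E\|\mathcal U\chi-\chi\|^2=O(1/k)$. We draw two conclusions.

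First, let $\varphi$ be any function bounded by $L$, possibly depending on $\alpha,\beta$. Since $L^2/k\to0$,

$$
\mathcal U(\varphi\chi)=(\varphi\circ\mathcal T^{-1})\,\mathcal U\chi\approx(\varphi\circ\mathcal T^{-1})\,\chi. \tag{8}
$$

Second, the conditional density of $\mathcal T(X,Y)$ given $\alpha,\beta$ is $(\mathcal U\chi)^2$. Hence the total variation distance satisfies

$$
d_{\rm TV}\big((\alpha,\beta,\mathcal T(X,Y)),\ (\alpha,\beta,X,Y)\big)=O(k^{-1/2}). \tag{9}
$$

**Step 3: The identity tests imply (2).** Take $\mathcal T=T_{v,\alpha}\times T'_{v,\alpha}$. By (6) and the Lipschitz property, $\Psi\approx(\bar z_{vv}\circ\mathcal T)\chi$. Applying $\mathcal U$ and using (8), we obtain

$$
(U_{v,\alpha}\otimes U'_{v,\alpha})\Psi\approx\Phi,\qquad\Phi:=\bar z_{vv}\chi,
$$

where $\Phi$ does not depend on $\alpha$. Move one of the two unitaries to the right-hand side and average over $\alpha$. This gives

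$$
(M_v\otimes I)\Psi\approx(I\otimes M_v'^*)\Phi,\qquad(I\otimes M'_v)\Psi\approx(M_v^*\otimes I)\Phi .
$$

Consequently,

$$
(M_v^*M_v\otimes I)\Psi\approx(M_v^*\otimes M_v'^*)\Phi\approx(I\otimes M_v'^*M'_v)\Psi,
$$

which is (2).

**Step 4: The conflict tests imply (3).** Fix a conflict $(v,w)$. Since $v\neq w$, the variables $\alpha_v$ and $\alpha_w$ are independent. Write $x_\alpha=T_{v,\alpha}^{-1}x$ and $y_\beta=(T'_{w,\beta})^{-1}y$, and define

$$
\rho_{\alpha\beta}(x,y)=\psi(x_\alpha,y_\beta)-z_{v0}(x,y_\beta)-z_{0w}(x_\alpha,y)+z_{vw}(x,y).
$$

By (6), $\mathbb E|\rho_{\alpha_v\alpha_w}(X^v,Y^w)|^2\le1/k$.

Now let $x,y,\alpha,\beta$ be independent and standard Gaussian. Markov's inequality, (7) and (9) give

$$
\mathbb P\big(|\rho_{\alpha\beta}(x,y)|>k^{-1/4}\big)=o(L^{-2}),\qquad
\mathbb P\big(|\psi(x_\alpha,y_\beta)|>L\big)=o(L^{-2}).
$$

Take further independent copies $\tilde\alpha,\tilde\beta$, and write

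$$
\Delta f=f_{\alpha\beta}-f_{\tilde\alpha\beta}-f_{\alpha\tilde\beta}+f_{\tilde\alpha\tilde\beta}.
$$

Each checker term in $\rho_{\alpha\beta}$ depends on at most one of $\alpha,\beta$, so $\Delta$ annihilates it. Outside an event of probability $o(L^{-2})$, we thus have $|\Delta\bar\psi(x_\alpha,y_\beta)|\le4k^{-1/4}$. On that event, the same quantity is at most $4L$. Its mean square therefore tends to zero, and (8) yields

$$
\big((U_{v,\alpha}-U_{v,\tilde\alpha})\otimes(U'_{w,\beta}-U'_{w,\tilde\beta})\big)\Psi\approx0 .
$$

Since $\mathbb E[(U_{v,\alpha}-U_{v,\tilde\alpha})^*(U_{v,\alpha}-U_{v,\tilde\alpha})]=2e_v$, the mean squared norm of the left-hand side is $4\langle\Psi,(e_v\otimes e'_w)\Psi\rangle$. This proves (3).

**Step 5: What an estimator can learn.** Fix $v\in V_q$ and take $\mathcal T=T_{v,\alpha}\times\mathrm{id}$. Let $\varphi=\mathbb E_\alpha[\bar\psi\circ\mathcal T^{-1}]$, which is bounded by $L$. Two applications of (8) give

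$$
\mathcal U\big((\varphi\circ\mathcal T)\chi\big)\approx\varphi\chi\approx(M_v\otimes I)\Psi .
$$

As $\mathcal U$ is unitary, it follows that

$$
\begin{aligned}
\mathbb E|\bar\psi(X,Y)-\varphi(X^v,Y)|^2
&=\mathbb E\|\mathcal U\Psi-(M_v\otimes I)\Psi\|^2+o(1)\\
&=\langle\Psi,(e_v\otimes I)\Psi\rangle+o(1).
\end{aligned}\tag{10}
$$

The estimator sees $O=(X^v,Y,\kappa_v)$ and $\psi+W$. The variables $\theta_q$ and $\kappa_v$ are independent, and $Y$ is independent of $(\theta_q,\kappa_v,X^v)$. Hence

$$
I(\theta_q;O)\le I\big((\alpha_w)_{w\in V};X^v\big)\le\tfrac12\mathbb E u_v^2=o(1).
$$

The second inequality compares the conditional law of $X^v$ with the standard Gaussian law. It uses the fact that the relative entropy of $N(t,I)$ with respect to $N(0,I)$ is $|t|^2/2$.

Let $Z$ be the indicator of $\{|\psi|>L\}$. Its mean $p$ and its entropy $H(Z)$ tend to zero. Since $W$ is independent of $(\theta_q,O,\psi)$,

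$$
\begin{aligned}
I(\theta_q;\psi+W\mid O)&\le H(Z)+I(\psi;\psi+W\mid O,Z)\\
&\le H(Z)+\tfrac12\mathbb E|\bar\psi(X,Y)-\varphi(X^v,Y)|^2+\frac{pd}2\ln\Big(1+\frac1{\lambda pd}\Big).
\end{aligned}
$$

On $\{Z=0\}$ we compared with the law $N(\varphi(X^v,Y),I)$. On $\{Z=1\}$ we used the capacity of the Gaussian channel with power $1/(\lambda p)$ [22]. The last term, read as zero if $p=0$, tends to zero.

Let $\hat\theta_v$ be the conditional mean of $\theta_q$ given the estimator's observation, and put $I_v=I(\theta_q;O,\psi+W)$. The Gaussian rate-distortion bound [22] gives $\mathbb E(\theta_q-\hat\theta_v)^2\ge e^{-2I_v}\ge1-2I_v$. Together with (10) and the two information bounds, this shows that

$$
\mathbb E\hat\theta_v^2\le2I_v\le\langle\Psi,(e_v\otimes I)\Psi\rangle+o(1). \tag{11}
$$

**Step 6: The cost.** Expand the square in $J_{\rm est}$ and discard the nonnegative term $(\sum_vg_v)^2$. Then

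$$
J_{\rm est}\ge1+\sum_q\nu(q)\sum_{v\in V_q}\mathbb E\big[\eta g_v^2-2\hat\theta_vg_v\big]
\ge1-\frac1\eta\sum_q\nu(q)\sum_{v\in V_q}\mathbb E\hat\theta_v^2 .
$$

By Steps 3 and 4, Lemma 1(b) applies. Using (11), (4), (5) and $J_{\rm pow}\ge\lambda\|\Psi\|^2$, we get

$$
J\ge1+\big(\lambda-\eta^{-1}(3/4)^r\big)\|\Psi\|^2-o(1)\ge1-o(1).
$$

Hence $J^*_k\to1$. ∎

### (2) Sufficiency: If $\mathcal M$ halts, then $J_k^*<\varepsilon$

We first show that the mixers can implement arbitrary orthogonal involutions.

**Lemma 2 (Simulation by XOR).** *Let $R_v$, $v\in V$, be orthogonal involutions of $\mathbb R^n$. For each $N$ there are bounded Borel maps*

$$
\Xi=(\Xi_1,\dots,\Xi_d):\mathbb R^{V_0}\to(\mathbb R^n)^d,\qquad
\delta_v:\mathbb R^{V_0\setminus\{v\}}\times\{\pm1\}^d\to\mathbb R,
$$

*locally constant almost everywhere, such that the following hold as $N\to\infty$.*

*(a) $\sup|\delta_v|\to0$.*

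*(b) All moments of $\Xi(X)$ converge to those of a standard Gaussian vector.*

*(c) For all $v$, $b$ and $j$, and in every $L^p$ with $p<\infty$,*

$$
\Xi_j\big(X+\delta_v(X_{-v},b)\mathbf 1_v\big)-R_v^{(1-b_j)/2}\,\Xi_j(X)\to0 .
$$

*Proof.* **From involutions to pairings.** We claim that there are vectors $a_1,\dots,a_{2N}\in\mathbb R^n$ and fixed-point-free involutions $\iota_v$ of $\{1,\dots,2N\}$ such that

$$
\sum_ia_ia_i^\top\to I,\qquad\max_i|a_i|\to0,\qquad\sum_i|a_{\iota_v(i)}-R_va_i|^2\to0. \tag{12}
$$

Take the first $N$ terms of each of two independent sequences of independent standard Gaussian vectors, and divide them by $\sqrt{2N}$. The first two limits hold almost surely.

Before scaling, consider the empirical law of the first group transformed by $R_v$, and the empirical law of the second group. Almost surely, both converge to $N(0,I)$ in the quadratic Wasserstein distance. An optimal coupling of two uniform $N$-point laws can be taken to be a matching. Let $\iota_v$ exchange the matched indices. Since $|a'-R_va|=|a-R_va'|$, the third limit also holds almost surely. Fix a realization satisfying (12).

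**From pairings to bits.** Suppose for now that each coordinate of $X$ is a register of independent fair bits. For each $j\le d$, register $0$ holds one bit $\beta_0(j,i)$ for every index $i$. Register $v$ holds one bit $\beta_v(j,\{i,\iota_v(i)\})$ for every pair of $\iota_v$. Put

$$
\sigma_{ji}=\beta_0(j,i)\oplus\bigoplus_{v\in V}\beta_v(j,\{i,\iota_v(i)\}),\qquad
\Xi_j=\sum_i(-1)^{\sigma_{ji}}a_i .
$$

Because of register $0$, the $\sigma_{ji}$ are independent fair bits. Property (b) follows from (12), the central limit theorem and Khintchine's inequality.

Let $\{i,i'\}$ be a pair of $\iota_v$. The only bit of register $v$ that occurs in $\sigma_{ji}$ or $\sigma_{ji'}$ occurs in both. Therefore $\sigma_{ji}\oplus\sigma_{ji'}$ can be computed without seeing register $v$. Adding this value modulo 2 to $\beta_v(j,\{i,i'\})$ exchanges $\sigma_{ji}$ and $\sigma_{ji'}$.

Mixer $v$ does this for all its pairs and all $j$ with $b_j=-1$. For those $j$, the new value of $\Xi_j$ is $\sum_i(-1)^{\sigma_{ji}}a_{\iota_v(i)}$. For the other $j$, it is unchanged. Property (c) follows from (12) and Khintchine's inequality.

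**From bits to real inputs.** Let $K$ be a large even integer. For $1\le\ell\le2Nd$, define bit $\ell$ of a real number $x$ as $\lfloor K^\ell x\rfloor\bmod2$. If $Kx\bmod2$ is uniformly distributed, these bits are independent and fair. For Gaussian $x$, the law of $Kx\bmod2$ tends to the uniform law in total variation as $K\to\infty$.

To flip a set $F$ of bits, add $\sum_{\ell\in F}K^{-\ell}$ to $x$. This changes $K^\ell x$ by an even integer, plus $1$ if $\ell\in F$, plus a remainder in $[0,1/(K-1)]$. So exactly the bits in $F$ are flipped, unless some $K^\ell x$ has fractional part at least $1-1/(K-1)$. The probability of this exception tends to zero as $K\to\infty$.

Let $\delta_v$ be the input that makes the flips prescribed above. Choose $K=K(N)\ge N$ so large that the total variation error for all registers and the probability of an exception are at most $2^{-N}$. Since $|\Xi|=O(\sqrt N)$, these errors do not affect (b) or (c). Finally, $|\delta_v|\le1/(K-1)$ gives (a). ∎

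**The strategy.** Take the projections $p_v$ on $\mathbb R^n$ from Lemma 1(a), and apply Lemma 2 to $R_v=I-2p_v$. With $\operatorname{sgn}0=1$, put

$$
\omega=\frac\pi{2C},\qquad t_j=\frac{2\pi j}d,\qquad b_{vj}=\operatorname{sgn}\sin(\omega m\alpha_v+t_j).
$$

For an $n\times n$ matrix $P$, write $\Phi_j^P(x,y)=n^{-1/2}\langle\Xi_j(x),P\,\Xi_j(y)\rangle$. The agents apply

$$
u_v=\delta_v(X_{-v},b_v),\qquad u'_v=\delta_v(Y_{-v},b_v),
$$

$$
\psi_j=\Phi^I_j(X,Y),\qquad(z_{vw})_j=\Phi^I_j(X^v,Y^w),
$$

$$
g_v=\frac Cd\sum_{j=1}^d\cos(\omega\kappa_v+t_j)\,\Phi_j^{p_v}(X^v,Y)\,\Big(\psi_j+W_j-\Phi_j^{I-p_v}(X^v,Y)\Big).
$$

Each action depends only on the observation of its agent.

Fix $k$ and let $N\to\infty$. The mixers' input costs tend to zero. Every other term of the cost is a polynomial in the values of $\Xi$, the noise $W$ and the targets, with coefficients that are bounded functions of $(\alpha_v)$.

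By Lemma 2, the limiting cost is therefore obtained by the following substitutions. Replace $\Xi_j(X)$ and $\Xi_j(Y)$ by independent standard Gaussian vectors $\xi_j$ and $\zeta_j$, independent of $(\alpha_v)$ and $W$. Replace $\Xi_j(X^v)$ and $\Xi_j(Y^v)$ by their images under the orthogonal matrix $I-p_v+b_{vj}p_v$. We now evaluate this limit.

**Test and power costs.** Orthogonal matrices preserve inner products, so $z_{vv}=\psi$. For a conflict $(v,w)$,

$$
(\psi-z_{v0}-z_{0w}+z_{vw})_j=n^{-1/2}(1-b_{vj})(1-b_{wj})\langle p_v\xi_j,p_w\zeta_j\rangle=0 .
$$

Hence $J_{\rm test}=0$. Every coordinate of $\psi$ and of $z_{vw}$ has mean square $1$, so $J_{\rm pow}=2\lambda d=2/C$.

**Estimation cost.** Fix $q$. For $v\in V_q$, let

$$
h_{vj}=n^{-1/2}\langle\xi_j,p_v\zeta_j\rangle,\qquad\tau_v=\operatorname{rank}(p_v)/n .
$$

These projections are mutually orthogonal and sum to $I$. Thus $\sum_{v\in V_q}\tau_v=1$, and the $h_{vj}$ are independent and centered. Moreover, $\mathbb Eh_{vj}^2=\tau_v$ and $\mathbb Eh_{vj}^4\le9\tau_v^2$.

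Since $m\alpha_v=\kappa_v+\theta_q$, the estimator's action is

$$
g_v=\frac1d\sum_jc_{vj}\,(h_{vj}^2+h_{vj}W_j),
$$

where

$$
c_{vj}=C\cos(\omega\kappa_v+t_j)\operatorname{sgn}\sin(\omega\kappa_v+t_j+\omega\theta_q).
$$

Over one period, the function $t\mapsto\cos t\,\operatorname{sgn}\sin(t+x)$ has mean $(2/\pi)\sin x$ and total variation at most $8$. Therefore

$$
\Big|\frac1d\sum_jc_{vj}-\frac{\sin(\omega\theta_q)}\omega\Big|\le\frac{8C}d=\frac8{C^2}.
$$

Condition on all the variables $\alpha_w$. The conditional mean of $\sum_{v\in V_q}g_v$ is $\sum_v\tau_v\,d^{-1}\sum_jc_{vj}$, so it lies within $8/C^2$ of $\sin(\omega\theta_q)/\omega$. The variables $h_{vj}^2-\tau_v$ and $h_{vj}W_j$ are pairwise uncorrelated. Hence the conditional variance is at most

$$
\frac{C^2}d\sum_{v\in V_q}(8\tau_v^2+\tau_v)\le\frac9C .
$$

We also have $|\theta_q-\sin(\omega\theta_q)/\omega|\le\omega^2|\theta_q|^3/6$. The right-hand side has $L^2$ norm $\omega^2\sqrt{15}/6\le2/C^2$. It follows that

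$$
\mathbb E\Big(\theta_q-\sum_{v\in V_q}g_v\Big)^2\le\frac{100}{C^4}+\frac9C\le\frac{10}C .
$$

By convexity,

$$
\eta\sum_{v\in V_q}\mathbb Eg_v^2\le\eta C^2\sum_{v\in V_q}(9\tau_v^2+\tau_v)\le\frac{10}C .
$$

The limiting total cost is thus at most $22/C<\varepsilon$. For large $N$, the strategy has cost below $\varepsilon$. This completes the proof of Theorem 3, and hence of Theorem 1. ∎

**Remark 3 (The role of XOR).** In [1], XOR is prescribed by the architecture. Here the plant only adds real numbers, and XOR arises within the agents' strategies. Its key property is that two bits can be exchanged by an agent who knows only their XOR. This lets a mixer perform an exchange in one step through a coordinate that it cannot observe, and it is the reason two stages suffice.

## VI. Undecidability in Approximation, Affine Control, and Noisy Sensing

The results of this section concern the class of instances defined in Section II.

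### A. Approximation and Lower Bounds

**Theorem 4.** *(a) For fixed $c\ge1$ and $\delta\ge0$, no algorithm returns, for every instance, a rational number $\hat J$ with $J^*/c-\delta\le\hat J\le cJ^*+\delta$.*

*(b) Consider any algorithm that, given an instance, lists valid rational lower bounds on $J^*$, possibly forever. For every $\varepsilon\in(0,1/2)$, there is a normalized instance with $J^*>1-\varepsilon$ on which no listed bound exceeds $\varepsilon$.*

*Proof.* For (a), choose $\varepsilon$ with $c\varepsilon<(1-\varepsilon)/c$. After the cost is multiplied by a sufficiently large fixed integer, $\hat J$ separates the two cases of Problem 1.

For (b), suppose there is no such instance. By Theorem 3, the algorithm lists a bound above $\varepsilon$ for some $\mathcal P(\mathcal M,k)$ if and only if $\mathcal M$ does not halt. This would enumerate the non-halting machines. ∎

Part (b) covers every effectively generated family of convex relaxations, information-theoretic converses, or finite abstractions with certified error bounds. No such family can extend the constant-factor guarantee of [6] to all two-stage instances.

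### B. Near-Optimality of Affine Control

Let $J_{\rm aff}$ be the infimum of the cost over affine strategies. Witsenhausen's example shows that $J^*<J_{\rm aff}$ is possible. Even a very large difference cannot be detected in general.

**Theorem 5.** *For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes $J^*\ge(1-\varepsilon)J_{\rm aff}$ from $J^*\le\varepsilon J_{\rm aff}$ among normalized instances with $J_{\rm aff}\ge1/2$.*

*Proof.* We use such an algorithm to solve Problem 1 with parameter $\varepsilon/2$. The cost of an affine strategy is a polynomial with rational coefficients in its gains and offsets. We can therefore decide whether $J_{\rm aff}<1/2$ [23]. If so, the instance is in the low-cost case.

Otherwise $1/2\le J_{\rm aff}\le1$. The low-cost case then gives $J^*\le\varepsilon J_{\rm aff}$, and the high-cost case gives $J^*\ge(1-\varepsilon)J_{\rm aff}$. The assumed algorithm separates them. ∎

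### C. Sensors with Small Independent Noise

Let $J^*(\sigma)$ be the optimal cost when independent $N(0,\sigma^2)$ noise is added to every coordinate of every observation. A designer may ask whether sufficiently accurate sensors make a given performance achievable.

**Theorem 6.** *For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes normalized instances with $J^*(\sigma)<\varepsilon$ for all sufficiently small $\sigma>0$ from those with $J^*(\sigma)>1-\varepsilon$ for all $\sigma>0$.*

*Proof.* Conditioning on the added noise turns any strategy into a strategy for the original instance. Hence $J^*(\sigma)\ge J^*$. If $\mathcal M$ does not halt, $\mathcal P(\mathcal M,k)$ is therefore of the second kind for large $k$.

Suppose $\mathcal M$ halts, and fix a strategy from Section V with cost below $\varepsilon$. Its control laws are bounded, except that the estimators are affine in the received signal with bounded coefficients. The first-stage laws and $\Xi$ are locally constant almost everywhere, and $X^v$ and $Y^v$ have densities. The estimators are continuous in their remaining arguments.

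Write the added noise as $\sigma$ times a fixed Gaussian vector. As $\sigma\to0$, all actions converge almost surely to their noiseless values, and the cost converges by dominated convergence. Thus every $\mathcal P(\mathcal M,k)$ is of the first kind. The argument following Theorem 3 completes the proof. ∎

## VII. Conclusion

We have shown that the optimal cost of two-stage decentralized LQG control cannot be approximated by any algorithm, when the number of agents and the dimensions are unrestricted and measurement noise may be shared. Undecidability in decentralized decision-making therefore does not require long runs, exact specifications or a prescribed non-monotone fusion rule. It occurs for linear plants with convex quadratic costs, at the first horizon that allows signaling.

The construction leaves two questions. It uses more agents as the machine $\mathcal M$ grows, and we do not know whether a fixed number of agents suffices for the same gap. It also uses a specific pattern of shared observations, in which each mixer sees every coordinate except the one it moves. It would be useful to characterize the patterns of shared observations for which the optimal cost can be approximated.
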